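# Rounding Flows with Many Cost Constraints Without Violating Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-commodity flow with integer capacities can always be made integral, but this fails once cost constraints are added. In this paper we determine, nearly exactly, how large the flow must be for integrality to return in approximate form.

Suppose an acyclic flow of value $F$ satisfies integer capacities, any number of nonnegative cost constraints of width at most $\rho$, and $q$ further ones of unbounded width. Width is measured over the flows of value $F$ that use the same edges and ignore the capacities. Fix $\delta>0$. We show that if $F$ exceeds $\rho\epsilon^{-3-\delta}+(q+1)/\epsilon$ by a suitable polylogarithmic factor, then some *integral* flow of value at least $(1-\epsilon)F$ satisfies every capacity and every budget exactly. It can be found in randomized polynomial time. Both $\rho\epsilon^{-3}$ and $q/\epsilon$ are necessary.

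Randomized rounding gives such a guarantee only when the capacities are large, and dependent rounding for matchings gives one only when the paths are short. Our result needs neither assumption, so it applies to disjoint paths.

## 1 Introduction

### 1.1 The Problem

In the *multi-cost flow problem* we must ship $F$ units from $s$ to $t$ within integer edge capacities, while keeping each of several nonnegative cost measures within its own budget. Karger and Plotkin [8] studied the fractional problem in the packing framework of [13], where running time is governed by *width*: the largest factor by which a candidate solution can overrun a constraint. They showed that a problem of width $\rho$, with $q$ added constraints of unbounded width, can be solved as though its width were $\rho+q/\epsilon$.

Adding costs destroys the integrality of flows as well as slowing their computation. We ask whether the same two parameters control this damage. When can a multi-cost flow be replaced by an integral one that ships a $(1-\epsilon)$ fraction of the demand?

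Let $x$ be an acyclic flow of value $F$. For a cost vector $a$, let $\Delta(a)$ be the largest cost of an $s$-$t$ path in the support of $x$. Over the uncapacitated flows of value $F$ on that support, a constraint $ax\le B$ has width $F\Delta(a)/B$. Suppose there are $Q$ *narrow* constraints, of width at most $\rho$, and $q$ *wide* ones, about which we assume nothing. Let $m$ be the number of edges and $N=m+Q+q+1/\epsilon$. Throughout, $\delta>0$ is fixed, and $\tilde O$ hides a factor $C\log^C N$ with $C$ depending only on $\delta$.

Our main result is that once $F$ reaches a threshold of

$$\tilde O\big(\rho\epsilon^{-3-\delta}+(q+1)/\epsilon\big),$$

an integral flow of value at least $(1-\epsilon)F$ meets all the capacities and budgets. The number of narrow constraints enters only through its logarithm. We also show that the threshold is $\Omega(\rho\epsilon^{-3}+q/\epsilon)$, even if the budgets may be exceeded by a factor $1+\epsilon$. The two bounds differ only by $\epsilon^{-\delta}$ and logarithmic factors.

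### 1.2 Keeping the Capacities

Earlier rounding methods handle either the costs or the capacities. Raghavan and Thompson [14] sample paths independently. This respects any number of budgets of size $\Omega(\epsilon^{-2}\log N)\Delta$, and needs only the sampled paths to be cheap. However, it requires capacities of size $\Omega(\epsilon^{-2}\log m)$. Rounding along cycles [5, 6] respects all capacities, but a single long cycle can carry an entire cost, which is then not concentrated. Discrepancy-based rounding of paths [3] violates capacities by amounts that depend on path length; see also [2].

The closest result is that of Chekuri, Vondrák and Zenklusen [4]. For matchings and matroid intersection, they give up an $\epsilon$ fraction of the solution and obtain Chernoff bounds for all linear functions. Their idea is to break long alternating cycles by deleting elements. Cuts of this kind also underlie the schemes for a constant number of budgets in [7]. In a flow, however, deleting an edge destroys a whole path, and deleting an $\epsilon$ fraction of the edges destroys nearly every long path. We know of no earlier bound for small capacities and many costs that avoids a polynomial dependence on both path length and the number of costs.

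Our approach replaces each cut by a *ramp*, along which the flow changes in many small steps. Each step violates conservation slightly, and we carry the discrepancy away along a path of the flow itself. A long path collects very many steps, so they must cancel. We arrange this by averaging the steps at every scale and choosing their signs by partial coloring [9, 11]. The result is fractional only on edges that carry a small part of each cost. Rounding it recursively reduces the error further.

Several ingredients are borrowed. Rounding one bit at a time comes from [10], and for flows from [5]. Bounding discrepancy through a matrix factorization follows [12]. The repeated bisection that handles wide costs is the device of Alon and Graur [1] for splitting necklaces.

## 2 Rounding Flows With Budgets

### 2.1 Definitions and notation

All flows are acyclic $s$-$t$ flows, and we discard edges outside the support. We write $|x|$ for the value of $x$, $a$ for any narrow cost, $b$ for any wide cost, $\Delta$ for $\Delta(a)$, and $a(I)$ for $\sum_{e\in I}a_e$. The norm $\|\cdot\|$ is Euclidean. Running times count operations on reals and, as in [9], allow symmetric eigendecompositions. We assume $0<\epsilon\le 1/2$.

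A *rounder* with parameters $(\alpha,\beta,\kappa,\lambda)$ takes a flow $x$ and the two lists of costs. It returns an integral flow $y$ such that, for all $e$, $b$ and $a$,

$$(1-\beta)x_e-\lambda\le y_e\le\lceil x_e\rceil,\qquad by\le bx,\qquad ay\le(1+\alpha)ax+\kappa\Delta. \tag{1}$$

We write $\alpha=\infty$ when nothing is promised about narrow costs. A *halver* is a rounder that accepts only inputs $x=z/2$ with $z$ integral.

We make two simplifications. First, attach a new source by a free edge carrying the whole flow. The bound on that edge is then a bound on the value. Second, decompose $x$ into at most $m$ weighted paths and set aside the integer part of each weight. Adding these parts back preserves (1), so we may assume $|x|\le m$.

Let $T=\lceil 2/\delta\rceil$ and $L=\lceil C\log N\rceil$, for a sufficiently large constant $C=C(\delta)$. Set

$$\theta=\frac{\epsilon}{24(3L)^T},\qquad J=\lceil 32L\epsilon^{-1/T}\rceil,\qquad \Gamma=L^3,\qquad g=128\Gamma^2,$$

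$$R=\lceil 3g/\theta\rceil,\qquad \ell=12RJ^2,\qquad n_0=256(q+1).$$

Let $D=2^H$ be the least power of two that is at least $2L/\theta^2$.

Our calls will nest $T+1$ deep, and each level multiplies $\sum_e\lceil x_e\rceil$ by at most $D$. Hence all numbers of edges, paths, test vectors and bad events below are polynomial in $N$. By the choice of $C$ they are less than $2^L$, and $H\le L$. Each bad event will have probability at most $e^{-L}$. We check for these events and repeat a random step if one occurs.

We use the following form of the Lovett–Meka theorem [11], due to Levy, Ramadas and Rothvoss [9, Theorem 1].

**Lemma 2.1** *Let $u_j\in\mathbb R^n$, let $\sigma^0\in[-1,1]^n$, and let $\gamma_j\ge0$ satisfy $\sum_j e^{-\gamma_j^2/16}\le n/32$. In polynomial time one can find $\sigma\in[-1,1]^n$, with at least $n/2$ coordinates equal to $\pm1$, such that $\langle u_j,\sigma-\sigma^0\rangle\le O(\gamma_j)\|u_j\|$ for all $j$.*

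Call a number in $(-1,1)$ *undecided*. Let $\|Y\|_{\rm col}$ be the largest norm of a column of $Y$.

**Lemma 2.2** *Suppose we are given $\sigma^0\in[-1,1]^n$ with $n\le 2^L$, $q$ linear forms, matrices $Y_0,\dots,Y_L$ with $n$ columns, and at most $2^L$ test vectors $\tau$, each assigned to some $Y_i$. We can find $\sigma\in[-1,1]^n$, with at most $n_0$ undecided coordinates, such that the forms agree at $\sigma$ and $\sigma^0$ and every test satisfies*

$$|\tau^{\mathsf T}Y_i(\sigma-\sigma^0)|\le\Gamma\,\|\tau\|\,\|Y_i\|_{\rm col}.$$

**Proof:** Scale each matrix to have columns of norm at most 1, and stack the matrices. Suppose $n'>n_0$ coordinates are undecided, and let $Y$ consist of the corresponding columns. Its squared Frobenius norm is at most $(L+1)n'$, so at most $n'/256$ singular values exceed $16\sqrt{L+1}$. Let $\Pi$ project onto the orthogonal complement of their right singular vectors.

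Apply Lemma 2.1 to the undecided coordinates. Give threshold 0 to both signs of these singular vectors and of the $q$ forms. Give threshold $4\sqrt{L+1}$ to the vectors $\pm\Pi Y^{\mathsf T}\tau$, with $\tau$ padded by zeros. Each of the two families contributes at most $n'/64$ to the required sum.

The change in $\sigma$ is fixed by $\Pi$, and $\|\Pi Y^{\mathsf T}\tau\|\le16\sqrt{L+1}\,\|\tau\|$. So each test changes by $O(L)\|\tau\|$. At most $L$ rounds are needed, and $O(L^2)\le\Gamma$. ∎

The *imbalance* of an edge vector is the sum of its absolute net outflows at vertices other than $s$ and $t$.

**Lemma 2.3** *If $p\ge0$ has imbalance at most $Z$, there is a flow $\hat x$ with $p_e-Z\le\hat x_e\le p_e$ for all $e$. It can be taken integral if $p$ is.*

**Proof:** Decompose $p$ into paths from vertices of positive net outflow to vertices of negative net outflow. Keep only the $s$-$t$ paths. The others have total weight at most $Z$. ∎

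### 2.2 Algorithm

We build rounders from halvers, and better halvers from rounders.

**From a halver to a rounder.** Write $x=\sum_P\pi_PP$ as a weighted sum of paths. Discard each path with $b(P)>bx$ for some wide cost $b$. Take an independent Poisson number of copies of each remaining path, with mean $(1-\theta)D\pi_P$, and call their sum $z$. Then halve $H$ times.

**Trails.** Consider a halver's input $z/2$. Replace each edge with odd $z_e>1$ by two parallel edges carrying $1$ and $z_e-1$. This preserves $\Delta$ and the upper bound in (1). A lower bound for the even copy gives one for the original edge, at a price of $1/2$ in $\lambda$.

Every edge is now *even*, or is *odd* with $z_e=1$. If we identify $s$ with $t$ and ignore directions, the odd edges have even degree at every vertex. Partition them into closed trails. Put $\chi_e=1$ if its trail traverses $e$ forward, and $\chi_e=-1$ otherwise.

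We will give each odd edge an *amplitude* $\omega_e\in[-1,1]$. Put $w_e=\chi_e\omega_e$ on odd edges and $w_e=0$ on even ones, and let

$$v=(z+w)/2.$$

At a vertex other than $s$ and $t$, the net outflow of $w$ is the sum of the jumps in amplitude made by the trails passing through it. So amplitudes of $\pm1$ that are constant on each trail give an integral flow. To control costs, we need the sign to change often.

**From a rounder to a halver.** Decompose $z$ into unit paths, called *lanes*. Each odd edge lies on exactly one lane. The halver has five steps.

*Step 1: arcs and ramps.* Cut each trail greedily into *blocks* of consecutive edges. Each block has edges from exactly $2RJ$ lanes, except possibly for a final partial block. Make each lane a *service lane* independently with probability $1/J$.

Group the full blocks of a trail into consecutive *windows* of $2J$ blocks, leaving fewer than $2J$ full blocks over. Divide each window into $J$ adjacent pairs and choose one pair at random. Cut the trail between the two chosen blocks.

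The resulting segments are *arcs*. The first block of an arc is its *up ramp*, the last is its *down ramp*, and the rest is its *core*. A trail without a window is a single arc consisting only of a core.

In each ramp choose $R$ edges on distinct service lanes, called *contacts*. A contact is *located* at the endpoint through which the trail enters it. Write $r(c)$ for the ramp containing contact $c$. Order the contacts of each service lane by their locations along it, breaking ties arbitrarily.

*Step 2: step sizes.* Give each arc $A$ a variable $\sigma_A$. Define a vector $d^0=S\sigma$, indexed by ramps, that equals $\sigma_A$ on the up ramp of $A$ and $-\sigma_A$ on its down ramp.

For $0\le i<L$, put $g_i=2^ig$. Divide the contacts of each service lane into consecutive *level-$i$ groups* of size $g_i$, leaving a remainder of fewer than $g_i$. Given $d^i$, let $\mu_i(c)$ be the mean of $d^i_{r(c')}$ over the contacts $c'$ in the level-$i$ group of $c$. Put $\mu_i(c)=0$ if $c$ is in the remainder. Define

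$$d^{i+1}_r=\frac1R\sum_{c\in r}\mu_i(c),\qquad \xi_c=\frac1R\sum_{i<L}\big(d^i_{r(c)}-\mu_i(c)\big). \tag{2}$$

There are no groups at level $L-1$, so $d^L=0$. Telescoping gives $\sum_{c\in r}\xi_c=d^0_r$.

Along an arc with ramps, let the amplitude start at 0 and jump by $\xi_c$ at the location of each contact $c$. It equals $\sigma_A$ on the core and returns to 0 by the end of the arc. On an arc without ramps, let it be $\sigma_A$ throughout. All these quantities are linear in $\sigma$.

*Step 3: signs.* Choose $\sigma$ by Lemma 2.2, starting from 0 and keeping $bw=0$ for every wide cost. The tests are listed in the proof of Lemma 2.7.

*Step 4: undecided cores.* Change the amplitudes on the at most $n_0$ undecided cores to $\pm1$, using Lemma 2.5.

*Step 5: repair.* On each edge $e$ of each service lane, place the extra flow

$$\tfrac12\Big(\theta-\sum\xi_c\Big), \tag{3}$$

where the sum is over that lane's contacts located at or before the tail of $e$. Let $p$ be $v$ plus all the extra flow. Apply Lemma 2.3 to $p/(1+2\theta)$ to obtain a flow $\hat x$.

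Let $X$ be the set of odd edges that lie in a ramp or on a service lane. Return the output of the given rounder on $\hat x$. In this call the wide costs are unchanged, and each narrow cost is set to zero outside $X$.

### 2.3 Analysis

We begin with the passage from halvers to rounders.

**Lemma 2.4** *A halver with parameters $(\alpha,\beta,\kappa,\lambda)$, where $\alpha\le1/L$ or $\alpha=\infty$, yields a rounder with parameters*

$$(2L\alpha,\ L\beta+2\theta,\ 3\kappa+3,\ 2\lambda+q+1).$$

**Proof:** Each wide cost causes paths of total weight at most 1 to be discarded.

Consider a sum of independent Poisson variables with coefficients in $[0,M]$ and mean at most $(1-\theta)DM$. By the Chernoff bound, it exceeds $DM$ with probability at most $e^{-\theta^2D/2}\le e^{-L}$. Taking $M$ to be $\lceil x_e\rceil$, $bx$ and $\max(ax,\Delta)$ gives

$$z\le D\lceil x\rceil,\qquad bz\le D\,bx,\qquad az\le D(ax+\Delta).$$

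Also, $z_e$ is Poisson with mean $\mu\ge(1-\theta)D(x_e-q)$. It falls below $(1-\theta)\mu-D$ with probability at most $e^{-2\theta D}$. So we may assume $z_e/D\ge(1-2\theta)x_e-q-1$.

Now apply (1) to each of the $H\le L$ halvings. The upper bounds compose because $\lceil\lceil u/2\rceil/2\rceil=\lceil u/4\rceil$. We have $(1-\beta)^H\ge1-L\beta$ and, for finite $\alpha$, $(1+\alpha)^H\le1+2L\alpha\le3$. The additive errors form geometric series, with sums at most $2\lambda$ and $3\kappa\Delta$. ∎

The next lemma makes sharp cuts. We can afford them because they are few. A *piece* is a set of consecutive edges of a trail.

**Lemma 2.5** *Suppose the amplitude is constant and undecided on each of at most $n_0$ disjoint pieces $I$. We can change it to $\pm1$ on all their edges so that no $bw$ increases, each $aw$ increases by at most $L\Gamma\big(\sum_Ia(I)^2\big)^{1/2}$, and the change in $w$ has imbalance at most $12n_0L$.*

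**Proof:** In each round, bisect every undecided piece that has more than one edge. Apply Lemma 2.2 with one variable for each of the at most $2n_0$ resulting undecided pieces. Use the identity matrix, preserve the forms $bw$, and test the forms $aw$. Each test has norm at most $\big(\sum_Ia(I)^2\big)^{1/2}$, since bisection does not increase this quantity.

After $L$ rounds, the undecided pieces are at most $n_0$ single edges. Set $w_e=-1$ on these, which increases no cost. Each change to a piece creates imbalance at most 2 at each of its ends, and there are at most $2n_0L+n_0$ changes. ∎

This already gives a halver with parameters $(\infty,0,0,\lambda_0)$, where $\lambda_0=6n_0L+1$. Apply Lemma 2.2 with one variable per closed trail, keeping $bw=0$. Then apply Lemma 2.5 to the undecided trails, and Lemma 2.3 to the integral vector $v$. We call this the *basic halver*.

We now analyze the five steps. The first point is that $X$ carries little of any narrow cost.

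**Lemma 2.6** *With probability at least $1/2$, every full block has edges from at least $R$ service lanes, and every narrow cost satisfies*

$$a(X)\le 4az/J+5LRJ\Delta.$$

*Moreover, the arcs always satisfy $\sum_Aa(A)^2\le\ell\Delta\,az$.*

**Proof:** A full block has edges from $2R$ service lanes in expectation, and from fewer than $R$ with probability at most $e^{-R/4}$.

A sum of independent variables in $[0,M]$ with mean $\mu$ exceeds $2\mu+LM$ with probability at most $e^{-L}$. Apply this to the cost of the service lanes, with $M=\Delta$. Apply it also to the cost of the ramps, with one variable per window and $M=4RJ\Delta$. Both means are at most $az/J$.

An arc has at most $6J$ blocks, so its edges come from at most $\ell$ lanes. Thus $a(A)\le\ell\Delta$, while $\sum_Aa(A)\le az$. ∎

The next lemma is the heart of the proof. A lane may have arbitrarily many contacts, yet its steps never add up to more than $\theta$.

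**Lemma 2.7** *In Step 3 we can choose $\sigma$ so that:*

1. *all amplitudes lie in $[-1,1]$;*
2. *along every service lane, each prefix sum of the $\xi_c$ has absolute value at most $\theta$;*
3. *$|aw|\le2L\Gamma\sqrt{\ell\Delta\,az}$ for every narrow cost.*

**Proof:** Let $M_i$ have a row for each level-$i$ group and a column for each ramp. Its entry is $1/\sqrt{Rg_i}$ if the ramp has a contact in the group, and 0 otherwise. A ramp has at most one contact on any lane, so (2) says that

$$d^{i+1}=W_id^i,\qquad\text{where } W_i=M_i^{\mathsf T}M_i.$$

The columns of $M_i$ have norm at most $1/\sqrt{g_i}$. The matrix $W_i$ is symmetric and nonnegative, with row sums at most 1. It therefore increases neither the $\ell_1$ norm nor the Euclidean norm.

In Lemma 2.2, take $Y_0$ to be the identity and $Y_{i+1}=M_iW_{i-1}\cdots W_0S$. The columns of $S$ have $\ell_1$ norm at most 2, so $\|Y_{i+1}\|_{\rm col}\le2/\sqrt{g_i}$. Test $Y_{i+1}$ against every column of $M_i$. Since $d^{i+1}=M_i^{\mathsf T}Y_{i+1}\sigma$, this gives

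$$\|d^{i+1}\|_\infty\le2\Gamma/g_i. \tag{4}$$

Test $Y_0$ against the linear forms $\mu_0(c)$. The operator norm of $S$ is at most $\sqrt2$, so these forms have norm at most $\sqrt{2/g}$. Hence $|\mu_0(c)|\le1/8$. Finally, test $Y_0$ against the forms $aw$.

For the first claim, (2) and (4) give

$$|R\xi_c-d^0_{r(c)}|\le\tfrac18+2\sum_{i\ge1}\|d^i\|_\infty\le\tfrac18+8\Gamma/g\le\tfrac14.$$

If $|d^0_r|\ge1/4$, the steps of ramp $r$ all have the same sign and sum to $d^0_r$. Otherwise their absolute values sum to at most $1/2$. In both cases every partial sum lies in $[-1,1]$. The amplitudes in an up ramp are prefix sums of its steps, and those in a down ramp are negated suffix sums. This proves the claim.

For the second claim, the level-$i$ terms of (2) sum to zero over each level-$i$ group. So a prefix leaves fewer than $g_i$ of them uncancelled, each of absolute value at most $2\|d^i\|_\infty/R$. By (4), the prefix sum has absolute value at most

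$$\frac1R\Big(2g+\sum_{1\le i<L}2g_i\cdot\frac{2\Gamma}{g_{i-1}}\Big)\le\frac{2g+8\Gamma L}{R}\le\frac{3g}R\le\theta.$$

For the third claim, we bound the norm of $aw$ as a linear form in $\sigma$. Put $V=\big(\sum_Aa(A)^2\big)^{1/2}$. The cores contribute at most $V\|\sigma\|$ in absolute value. The ramps contribute $\sum_c\eta_c\xi_c$, where $\eta_c$ is a signed cost of part of the ramp $r(c)$. Thus $|\eta_c|\le a(r(c))$ and $\|\eta\|\le\sqrt R\,V$.

The vector $(d^i_{r(c)})_c$ has norm $\sqrt R\,\|d^i\|\le\sqrt{2R}\,\|\sigma\|$. Subtracting group means is an orthogonal projection, so $\|\xi\|\le L\sqrt{2/R}\,\|\sigma\|$. The form therefore has norm at most $(1+\sqrt2L)V\le2LV$. Lemmas 2.2 and 2.6 complete the proof. ∎

Put $\kappa_0=L^2\Gamma^2\ell/\theta$. We can now show that a rounder yields a halver with much smaller multiplicative error.

**Lemma 2.8** *Let $\bar\alpha=\min(\alpha,1)$. A rounder with parameters $(\alpha,\beta,\kappa,\lambda)$ yields a halver with parameters*

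$$(3\theta+8\bar\alpha/J,\ \beta+2\theta,\ \kappa+2\kappa_0,\ \lambda+\lambda_0).$$

**Proof:** By Lemma 2.7, each service lane's extra flow (3) lies in $[0,\theta]$. Hence

$$0\le v_e\le p_e\le v_e+\theta z_e.$$

Before Step 4, the net outflow of $v$ at a vertex other than $s$ and $t$ is half the sum of the steps located there. The extra flow cancels this exactly. After Step 4, therefore, $p$ has imbalance at most $6n_0L$, and

$$\frac{v_e}{1+2\theta}-6n_0L\le\hat x_e\le\frac{p_e}{1+2\theta}. \tag{5}$$

Let $y$ be the output. Since $v_e\ge(z_e-1)/2$, the lower bound on $y_e$ follows from (5) and (1). For wide costs we have $bw\le0$, so

$$by\le b\hat x\le\frac{bz/2+\theta\,bz}{1+2\theta}=bz/2.$$

Next we bound each edge from above. There are three cases.

- On an even edge, $v_e=z_e/2$ and $p_e\le(1+2\theta)v_e$.
- On an odd edge outside $X$, we have $p_e=v_e\in\{0,1\}$.
- On an edge of $X$, (5) gives $\hat x_e\le\min(1,v_e+\theta)$.

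In the first two cases $v_e$ is an integer and $\hat x_e\le v_e$, so $y_e\le v_e$. In the third, $y_e\le1$. Thus $y\le\lceil z/2\rceil$.

It remains to bound a narrow cost. Let $a'$ be its restriction to $X$. If $\alpha<1$, the rounder guarantees

$$a'y\le(1+\alpha)a'\hat x+\kappa\Delta\le a'v+(\theta+\alpha)a(X)+\kappa\Delta.$$

If $\alpha\ge1$, we simply use $a'y\le a(X)$. In both cases, since $y\le v$ outside $X$,

$$ay\le av+(\theta+\bar\alpha)a(X)+\kappa\Delta. \tag{6}$$

Lemmas 2.5, 2.6 and 2.7 give $aw\le3L\Gamma\sqrt{\ell\Delta\,az}$. By the inequality of arithmetic and geometric means,

$$av=az/2+aw/2\le(1+2\theta)\,az/2+\kappa_0\Delta.$$

Substitute this and Lemma 2.6 into (6). The claimed parameters follow from $8\theta/J\le\theta$ and $10LRJ\le\kappa_0$. ∎

Alternating the two constructions gives our main theorem.

**Theorem 2.9** *Fix $\delta>0$. Given an acyclic flow $x$, nonnegative costs $a_1,\dots,a_Q$ and $b_1,\dots,b_q$, and $0<\epsilon\le1/2$, we can find in expected time polynomial in $N$ an integral flow $y$ such that*

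$$(1-\epsilon)x_e-O((q+1)\log N)\le y_e\le\lceil x_e\rceil\quad\text{for every edge }e,$$

$$|y|\ge(1-\epsilon)|x|-O((q+1)\log N),$$

$$a_iy\le(1+\epsilon)a_ix+\tilde O(\epsilon^{-2-\delta})\Delta(a_i)\quad\text{for every }i,$$

$$b_jy\le b_jx\quad\text{for every }j.$$

*The hidden constants depend only on $\delta$.*

**Proof:** The basic halver and Lemma 2.4 give a rounder with $\alpha_0=\infty$ and $\beta_0=2\theta$. Apply Lemma 2.8 followed by Lemma 2.4, and do this $T$ times. Each halver produced has multiplicative error at most $3\theta+1/(4L)\le1/L$, as Lemma 2.4 requires. The successive rounders satisfy

$$\alpha_{n+1}\le6L\theta+\tfrac12\epsilon^{1/T}\min(\alpha_n,1),\qquad \beta_{n+1}=L(\beta_n+2\theta)+2\theta\le3L\beta_n.$$

Hence $\alpha_T\le12L\theta+\epsilon/2\le\epsilon$ and $\beta_T\le2\theta(3L)^T\le\epsilon$.

Since $T$ is constant, the final value of $\lambda$ is $O(\lambda_0)=O((q+1)\log N)$. The final value of $\kappa$ is

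$$O(\kappa_0)=\tilde O(J^2/\theta^2)=\tilde O(\epsilon^{-2-\delta}).$$

There are $O(L^{T+1})$ calls, each on an instance of polynomial size. ∎

## 3 Applications

### 3.1 Multi-cost flows

In this section $\Lambda$ denotes $C'\log^{C'}N$, for a sufficiently large constant $C'=C'(\delta)$.

**Theorem 3.1** *Let an acyclic flow of value $F$ satisfy integer capacities, any number of nonnegative cost constraints of width at most $\rho$ in the sense of Section 1.1, and $q$ arbitrary nonnegative cost constraints. If*

$$F\ge\Lambda\big(\rho\epsilon^{-3-\delta}+(q+1)/\epsilon\big),$$

*then an integral flow of value at least $(1-\epsilon)F$ satisfies all the capacities and budgets. It can be found in expected time polynomial in $N$.*

**Proof:** Scale the flow by $1-\epsilon/2$ and apply Theorem 2.9 with accuracy $\epsilon/4$. Capacities and wide budgets are preserved.

A narrow budget $B$ has $\Delta\le\rho B/F$. The corresponding cost is therefore at most

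$$(1-\epsilon/4)B+\tilde O(\epsilon^{-2-\delta})\rho B/F\le B.$$

The value is at least $(1-3\epsilon/4)F-O((q+1)\log N)\ge(1-\epsilon)F$. ∎

When all budgets are large, no assumption on $F$ is needed.

**Corollary 3.2** *Consider a directed acyclic graph with integer capacities and any number of nonnegative costs. Suppose each budget is at least $\Lambda\epsilon^{-3-\delta}$ times the largest cost of an $s$-$t$ path in that measure. Then the maximum value of an integral flow within the capacities and budgets can be $(1-\epsilon)$-approximated in expected time polynomial in the input size and $1/\epsilon$.*

**Proof:** Solve the linear relaxation, and let $F$ be its value. If $F\le\Lambda\epsilon^{-3-\delta}$, any capacity-respecting integral flow of value $\lfloor F\rfloor$ meets the budgets and is optimal. Otherwise the calculation in Theorem 3.1 applies with $q=0$. ∎

Splitting vertices extends this to vertex capacities. For example, one can find nearly the maximum number of vertex-disjoint paths in such a graph subject to quotas on arbitrarily many overlapping groups of edges. It suffices that no path use a group twice and that each quota be at least $\Lambda\epsilon^{-3-\delta}$.

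### 3.2 Per-commodity costs

The multicommodity formulation of [8] distinguishes the capacities that each commodity must obey individually from the joint capacities. It also lets each commodity have its own cost on each edge. We can round in this model however small the individual capacities are. With $k$ commodities, replace $m$ by $k(m+2)$ in the definition of $N$.

**Theorem 3.3** *Suppose acyclic flows for $k$ commodities meet their demands, integer individual capacities, joint capacities, and budgets on nonnegative costs that may depend on the commodity. Assume that:*

- *every joint capacity is at least $\Lambda\epsilon^{-3-\delta}$;*
- *all but $q$ budgets are at least $\Lambda\epsilon^{-3-\delta}$ times the largest cost of a source-sink path in any commodity's support;*
- *every demand is at least $\Lambda(q+1)/\epsilon$.*

*Then we can find, in expected time polynomial in $N$, integral flows that meet a $(1-\epsilon)$ fraction of each demand and satisfy all the capacities and budgets.*

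**Proof:** Give each commodity its own copy of its support, and join the copies to a common source and sink. This produces a single acyclic flow. Each joint capacity becomes a narrow cost with $\Delta\le1$. Scale and round as in Theorem 3.1. The lower bound of Theorem 2.9, applied to the edges leaving the common source, gives each commodity its share. ∎

### 3.3 Lower bounds

Both terms of the threshold are needed, even if we allow the budgets to be exceeded slightly.

**Theorem 3.4** *Let $0<\epsilon\le1/4$. There are acyclic instances of each of the following kinds that have a feasible fractional flow of value $F$, but no capacity-respecting integral flow of value at least $(1-\epsilon)F$ within $1+\epsilon$ times the budgets:*

1. *for every even $\rho\ge2$, an instance with unit capacities, all constraints of width $\rho$, and $F\ge\rho/(128\epsilon^3)$;*
2. *for every $q\ge1$, an instance with $q$ cost constraints and $F\ge q/(4\epsilon)$.*

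**Proof:** For the first claim, begin with $\rho=2$. Let $h=\lfloor1/(2\epsilon)\rfloor$, and let $n$ be the largest power of two less than $1/(8\epsilon^2)$. Take $n$ disjoint cycles of length $2h$, each colored alternately red and blue. Direct their edges from one side of the bipartition to the other, and attach $s$ and $t$ by unit edges. Putting $1/2$ on each cycle edge gives a flow of value $F=nh\ge1/(64\epsilon^3)$.

Let $U$ be an $n\times n$ Hadamard matrix. Each row $i$ defines two costs. The first charges 1 for the red edges of cycle $j$ when $U_{ij}=1$, and for its blue edges when $U_{ij}=-1$. The second charges 1 for the remaining cycle edges. Every budget is $F/2$ and $\Delta=1$, so the width is 2.

An integral flow of value at least $(1-\epsilon)F$ is a matching that falls short of perfect by at most $n/2$ edges. At least $n/2$ cycles are therefore matched perfectly, and hence in a single color. Let $u_j$ be the number of red edges used in cycle $j$ minus the number of blue ones. Then

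$$\|Uu\|_\infty\ge\|u\|\ge h\sqrt{n/2}>2\epsilon F.$$

So for some row, the two costs differ by more than $2\epsilon F$. They sum to at least $(1-\epsilon)F$, so one exceeds $(1+\epsilon)F/2$.

For larger $\rho$, put $\rho/2$ copies in parallel, each with its own costs. Some copy must retain a $(1-\epsilon)$ fraction of its flow, and the same argument applies to it.

For the second claim, take $q$ parallel unit edges, each with its own unit cost and a budget of $1/2$. Add a free edge whose capacity is the largest integer $u$ with $F=u+q/2<q/(2\epsilon)$. Then $F\ge q/(4\epsilon)$. An integral flow can use only the free edge, so its value is at most $u<(1-\epsilon)F$. ∎

In the second example, no capacity-respecting flow exceeds a budget by more than a factor of 2. This is why width must be measured without the capacities. The first example shows that keeping small capacities costs a factor of $1/\epsilon$ beyond the $\epsilon^{-2}$ of independent rounding. We do not know whether the remaining factor $\epsilon^{-\delta}$ in Theorem 3.1 can be removed.
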